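\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbf{A}}  \newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}} \newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}} \newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}} \newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ba}{\mathbf{a}} \newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}} \newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}} \newcommand{\bw}{\mathbf{w}}
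\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hB}{\widehat{\mathbf{B}}}
\newcommand{\hP}{\widehat{\mathbf{P}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Adaptive Sampling on Turnstile Streams:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive sampling picks $k$ rows of a matrix $\A\in\mathbb{R}^{n\times d}$ one at a time, weighting each row by its distance, or squared distance, from the span of the earlier picks.
The main theorem of Mahabadi, Razenshteyn, Woodruff and Zhou (STOC 2020) asserts that one pass over a turnstile stream and $\poly(d,k,1/\eps,\log n)$ bits suffice to simulate this process within total variation distance $\eps$.

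We cannot give a simpler proof of that theorem at full strength, because it is false.
An explicit instance shows that every one-pass algorithm needs $2^{\Omega(k/\log k)}$ bits, even when $\eps=1/4$, $d=k$ and $\log n=\cO(k\log k)$.
We give short proofs of two corrected statements.
In one pass, $4^k\poly(d,1/\eps,\log n)$ bits suffice, which is optimal up to a factor $\cO(\log k)$ in the exponent.
With two passes, or with one pass in the row-arrival model, $\poly(d,k,1/\eps,\log n)$ bits suffice and the sampled rows are recovered exactly.
The proofs treat distances and squared distances together and use a single random sign sketch.
\end{abstract}

\section{Introduction}
A tall matrix $\A\in\mathbb{R}^{n\times d}$ is often summarized by a few of its own rows.
Adaptive sampling~\cite{DRVW06,DV06,DV07} is a standard way to choose them, and it underlies algorithms for subset selection, subspace approximation and projective clustering.
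For $p\in\{1,2\}$, each of its $k$ rounds draws a row with probability proportional to the $p$-th power of its distance from the span of the rows drawn so far.

In a turnstile stream, $\A$ is presented as a sequence of additive changes to its entries, and the algorithm has far too little memory to keep them.
The direct implementation of adaptive sampling rereads the stream in every round.
Mahabadi, Razenshteyn, Woodruff and Zhou proposed to sketch $\A$ once and carry out all rounds on the sketches, with noisy copies of the sampled rows standing in for the true ones.
Their main theorem~\cite[Theorem~1.2; Theorems~3.4 and~A.7]{MRWZ20} is the following assertion.
\begin{quote}
$(\ast)$\ \ For $p\in\{1,2\}$, a one-pass turnstile algorithm with $\poly(d,k,1/\eps,\log n)$ bits of memory can output a set of $k$ indices whose law is within total variation distance $\eps$ of adaptive sampling.
\end{quote}

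\subsection{Our Contributions}
Our aim was a simpler proof of $(\ast)$.
The first result shows that no proof exists.

\begin{theorem}\label{thm:intro:lower}
Let $p\in\{1,2\}$, let $k$ be sufficiently large, and set $d=k$ and $n=k^{4k}$.
A one-pass turnstile algorithm whose output set is within total variation distance $1/4$ of $k$ rounds of adaptive sampling must use $2^{\Omega(k/\log k)}$ bits.
(See Theorem~\ref{thm:lower}.)
\end{theorem}

For these parameters $(\ast)$ promises $\poly(k)$ bits.
The hard streams lie within the model of~\cite{MRWZ20}: they consist of at most $n$ updates, each a positive integer at most $n$.
The construction was prompted by work of Shah and Urschel~\cite{SU26}, who showed that Gaussian elimination with randomized partial pivoting can have nearly exponential growth.
That phenomenon is their discovery.
We produce it in adaptive sampling by a self-contained argument and turn it into a space bound.

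\paragraph{One pass.}
The assertion becomes true when the space is multiplied by $4^k$.
So do the accompanying guarantees for noisy rows.

\begin{theorem}\label{thm:intro:one}
For $p\in\{1,2\}$, a one-pass turnstile algorithm with $4^k\poly(d,1/\eps,\log n)$ bits outputs $k$ indices within total variation distance $\eps$ of adaptive sampling.
It also outputs $k$ noisy rows.
With probability at least $1-\eps$, projecting $\A$ away from these rows leaves the same residual norm, up to a factor $1\pm\eps$, as projecting away from the true rows.
(See Theorem~\ref{thm:one}.)
\end{theorem}

In particular, $(\ast)$ holds as stated when $k=\cO(\log(d/\eps)+\log\log n)$.
By Theorem~\ref{thm:intro:lower}, the factor $4^k$ cannot be replaced by $2^{o(k/\log k)}$.
We leave the remaining gap in the exponent open, and we have not optimized the polynomial factors.

\paragraph{Two passes and row arrivals.}
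Alternatively, one can keep polynomial space and relax the model slightly.

\begin{theorem}\label{thm:intro:two}
For $p\in\{1,2\}$, adaptive sampling can be simulated within total variation distance $\eps$ in $\poly(d,k,1/\eps,\log n)$ bits, using either two passes over a turnstile stream or one pass over a row-arrival stream.
The algorithm returns the true rows.
(See Theorem~\ref{thm:two}.)
\end{theorem}

Deshpande and Pratap~\cite{DP21,DP22} simulate adaptive sampling in few passes by a Markov chain.
They read whole rows, and their distributional guarantee lasts until the residual drops below a prescribed fraction of its initial value.
Theorem~\ref{thm:intro:two} has no such threshold.
It rests on leverage scores, which Munteanu and Omlor~\cite{MO24} use for sampling on turnstile streams.

\paragraph{Other results of~\cite{MRWZ20}.}
Our lower bound does not affect their single-round sampler.
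Their results on subset selection, subspace approximation and projective clustering are derived from $(\ast)$.
We neither refute nor reprove those statements.

\subsection{Techniques}
\paragraph{$L_{p,2}$ sampler.}
We multiply copies of the rows by random factors and take the scaled row farthest from the current span.
Random scaling is the basis of earlier samplers~\cite{AKO11,JST11,JW18,MRWZ20}.
Independent repetitions of pairwise independent factors appear in~\cite{AKO11}, and maximizing over scaled duplicates appears in~\cite{JW18}.
Here one integral shows both that the maximizer has nearly the right law and that it wins by a margin.
We therefore need no statistical test and no $L_{1,2}$ norm estimator.
As in~\cite{MRWZ20}, projections are applied to a linear sketch after the stream ends.

\paragraph{Adaptive sampler.}
Once the factors are drawn, adaptive sampling is a greedy rule.
Because of the margin, the same rule applied to sufficiently accurate rows makes exactly the same choices.
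This replaces the hybrid argument and the entrywise Gram--Schmidt estimates of~\cite{MRWZ20}.
The accuracy needed is governed by the coefficients that express the projections of the rows of $\A$ in terms of the sampled rows.
Their expected size at most doubles in each round.
Bounds of this doubling type are known for the approximation error of randomly pivoted factorizations~\cite{CETW22,GW26}.

\paragraph{Lower bound.}
These coefficients really can grow almost exponentially.
The last sampled index then depends on one small entry of a row that was not yet important when the entry arrived, so the algorithm must remember many such entries.

The growth is overlooked in the inductive step of~\cite[Lemma~3.2]{MRWZ20}, which is reused in their Lemma~A.6.
Let $\ba_1,\ba_2,\ldots$ be the sampled rows, let $\mathbf{u}_1,\mathbf{u}_2,\ldots$ be their orthonormalization, and let $\br_1$ be the noisy copy of $\ba_1$.
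The step requires control of the span of $\br_1,\ba_2,\ldots,\ba_s$, but it uses estimates proved for the span of $\br_1,\mathbf{u}_2,\ldots,\mathbf{u}_s$.
To see the difference, take $\ba_1=\be_1$, $\ba_2=\be_1+\tau\be_2$ and $\br_1=\be_1+\tau\be_3$.
As $\tau\to0$ the second span tends to that of $\be_1,\be_2$, while the first always contains $\be_2-\be_3$.

\paragraph{Paper Organization.}
Section~\ref{sec:sampler} defines the scaled matrix and its sketch.
Sections~\ref{sec:one} and~\ref{sec:two} derive the two upper bounds.
Section~\ref{sec:lower} contains the counterexample and can be read directly after the preliminaries.

\subsection{Preliminaries}
We write $\A_i$ for row $i$ of $\A$ and $\norm{\A}_{p,2}=(\sum_i\norm{\A_i}_2^p)^{1/p}$, so that $\norm{\A}_{2,2}=\norm{\A}_F$.
The pseudoinverse of $\bM$ is $\bM^\dagger$, and $x_+=\max(x,0)$.
The \emph{projection away from} a set of vectors is the orthogonal projection onto the orthogonal complement of their span.

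A turnstile stream starts from $\A=0$ and makes $\poly(n)$ updates, each adding an integer of magnitude $\poly(n)$ to one entry.
A row-arrival stream lists the rows of such a matrix one by one.
Throughout, $p\in\{1,2\}$, $0<\eps<1$ and $k\le\rank(\A)\le d\le n$.
The condition on the rank makes the following process well defined.

\begin{definition}[Adaptive sampling]
Let $\bP_0=\I$.
Given indices $i_1,\ldots,i_t$, let $\bP_t$ be the projection away from $\A_{i_1},\ldots,\A_{i_t}$, and let $F_t=\norm{\A\bP_t}_{p,2}$.
Round $t\in[k]$ of adaptive sampling chooses $i_t=i$ with probability $\norm{\A_i\bP_{t-1}}_2^p/F_{t-1}^p$.
\end{definition}

The total variation distance between distributions $\mu$ and $\mu'$ is $\sum_x(\mu(x)-\mu'(x))_+$.
It equals the least probability of disagreement over all couplings.

The upper bounds use two standard results.
The first is Auerbach's lemma, with the dual basis extended to $\mathbb{R}^n$ by Hahn--Banach.
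For $p=2$ it is just the existence of an orthonormal basis.

\begin{lemma}[Auerbach; see \cite{LT77}]\label{lem:auerbach}
Every subspace of $\ell_p^n$ has a basis of unit vectors $\bx_j$, together with linear functionals $\phi_j$ of norm one on $\ell_p^n$, such that $\bx=\sum_j\bx_j\phi_j(\bx)$ for all $\bx$ in the subspace.
\end{lemma}

\begin{lemma}[\cite{CW09}]\label{lem:cw}
For $0<\alpha,\beta<1/2$ there are $m=\cO(\alpha^{-2}\log\frac1\beta)$ and $w=\cO(\log\frac1\beta)$ with the following property.
If $\bG$ has $m$ rows and $w$-wise independent uniform $\pm1$ entries, then for any fixed $\bX,\bY$, with probability at least $1-\beta$,
\[\norm{\bX^\top(\tfrac1m\bG^\top\bG-\I)\bY}_F\le\alpha\norm{\bX}_F\norm{\bY}_F.\]
\end{lemma}

\section{$L_{p,2}$ Sampler}\label{sec:sampler}
\paragraph{High level idea.}
We form a matrix $\B$ with one block of randomly scaled rows for each round.
We first show that greedy selection on $\B$ simulates adaptive sampling on $\A$, and then we sketch $\B$.

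\subsection{Sampling by Random Scaling}
Let $R=\lceil 9k/\eps\rceil$ and $\gamma=1/R$, and fix a prime $q\in[nR^2,2nR^2]$.
Independently for each round $t\in[k]$ and copy $c\in[R]$, draw pairwise independent variables $(u_{t,c,i})_{i\in[n]}$, each uniform on $\{\frac1q,\frac2q,\ldots,1\}$.
One random affine map modulo $q$ generates each family.
For $\ell=(t,c,i)$, let $\lambda_\ell$ be $u_\ell^{-1/p}$ rounded up to a multiple of $\gamma$, so that
\[u_\ell^{-1/p}\le\lambda_\ell\le(1+\gamma)u_\ell^{-1/p}.\]
The matrix $\B$ has the $kRn$ rows $\B_\ell=\lambda_\ell\A_i$.
We call $t$ the \emph{block} of $\ell$ and $i$ its \emph{index}.

\begin{definition}[Clear winner]
Let $\A\bP\ne0$.
A row $\ell$ is the \emph{clear winner} of its block for $\bP$ if $\norm{\B_\ell\bP}_2\ge\norm{\A\bP}_{p,2}$ and $\norm{\B_\ell\bP}_2\ge(1+\gamma)\norm{\B_{\ell'}\bP}_2$ for every other row $\ell'$ of the block.
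\end{definition}

A block has at most one clear winner.

\begin{lemma}\label{lem:race}
Fix a block $t$ and a matrix $\bP$ with $\A\bP\neq0$, and let $\pi_i=\norm{\A_i\bP}_2^p/\norm{\A\bP}_{p,2}^p$.
The index of the clear winner, taken to be $\bot$ if there is none, is within total variation distance $6\gamma$ of $\pi$.
\end{lemma}
\begin{proof}
Let $\theta=(1+\gamma)^4$.
Fix $\ell=(t,c,i)$ with $\pi_i>0$, and condition on $u_\ell=u$, where $u<\pi_i/\theta$.
Then $\ell$ meets the first requirement of a clear winner.
A row $\ell'$ of index $j$ can violate the second only if $u_{\ell'}<\theta u\pi_j/\pi_i$.
By a union bound over $j$, a given copy contains such a row with probability at most $\theta u/\pi_i$; for copy $c$ this uses pairwise independence.
The copies are independent, so $\ell$ is the clear winner with conditional probability at least $f(u)=(1-\theta u/\pi_i)_+^R$.
This bound is trivially true for larger $u$ as well.

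Since $f$ is nonincreasing and at most one, the clear winner has index $i$ with probability at least
\[\frac Rq\sum_{a=1}^q f\Big(\frac aq\Big)\ge R\int_0^1f(u)\,du-\frac Rq=\frac{\pi_i}{(1+\gamma)^5}-\frac Rq\ge(1-5\gamma)\pi_i-\frac\gamma n.\]
The deficits relative to $\pi$ sum to at most $6\gamma$.
\end{proof}

Consider the following \emph{reference process}, which has access to the true rows.
In round $t$ it selects the clear winner $\ell_t$ of block $t$ for $\bP_{t-1}$ and lets $i_t$ be its index.
If there is no clear winner, it aborts.
The matrix $\bP_{t-1}$ depends only on earlier blocks, so we can apply Lemma~\ref{lem:race} one round at a time.

\begin{corollary}\label{cor:couple}
The reference process can be coupled with adaptive sampling so that, with probability at least $1-6k\gamma$, it does not abort and the two index sequences are equal.
\end{corollary}

\subsection{Sketching with Post-Processing}
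Each of the next two lemmas holds simultaneously for all matrices $\bQ$ with $d$ rows.
Thus $\bQ$ may later be chosen after looking at the sketch.
The first uses a well-conditioned basis, as is customary in $\ell_p$ row sampling~\cite{DDHKM09}.
Set $K=4dkR^2(1+\ln q)$.

\begin{lemma}\label{lem:norm}
With probability at least $1-\gamma$, we have $\norm{\B\bQ}_F\le K\norm{\A\bQ}_{p,2}$ for all $\bQ$.
\end{lemma}
\begin{proof}
Write $\B=\bD\A$, where $\bD$ copies and scales the rows.
Apply Lemma~\ref{lem:auerbach} to the column space of $\A$, viewing each $\phi_j$ as a row vector.
Then $\A=\sum_j\bx_j\phi_j\A$, with at most $d$ terms.
The triangle and H\"older inequalities give $\norm{\phi_j\A\bQ}_2\le\norm{\A\bQ}_{p,2}$, and hence
\[\norm{\B\bQ}_F\le\sum_j\norm{\bD\bx_j}_2\norm{\phi_j\A\bQ}_2\le\Big(\sum_j\norm{\bD\bx_j}_p\Big)\norm{\A\bQ}_{p,2}.\]
Now $\Ex\lambda_\ell^p\le4\,\Ex[1/u_\ell]\le4(1+\ln q)$, so $\Ex\norm{\bD\bx_j}_p^p\le4kR(1+\ln q)$.
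By Jensen's inequality the same number bounds $\Ex\norm{\bD\bx_j}_p$.
Apply Markov's inequality to the sum over $j$.
\end{proof}

Our sketch is $\bG\B$, for a sign matrix $\bG$ independent of $\B$.
It is linear in $\A$, so it can be maintained on a turnstile stream.
From it we can compute any desired row of the estimate $\hB=\frac1m\bG^\top(\bG\B)$.

\begin{lemma}\label{lem:sketch}
For $0<\delta<1/2$, there is such a sketch using $\delta^{-2}\poly(d,1/\eps,\log n)$ bits for which, with probability at least $1-\gamma$,
\[\norm{(\hB_\ell-\B_\ell)\bQ}_2\le\delta\norm{\B\bQ}_F\qquad\text{and}\qquad\tfrac1{\sqrt m}\norm{\bG\B\bQ}_F=(1\pm\delta)\norm{\B\bQ}_F\]
for all $\ell$ and all $\bQ$.
\end{lemma}
\begin{proof}
Condition on $\B$, and let the columns of $\bU$ be an orthonormal basis of its column space.
Apply Lemma~\ref{lem:cw}, with $\alpha=\delta/d$ and $\beta=\gamma/(kRn+1)$, to the pair $(\bU,\bU)$ and to each pair $(\be_\ell,\bU)$.
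With probability at least $1-\gamma$, every row of $(\frac1m\bG^\top\bG-\I)\bU$ has norm at most $\delta$, and $\norm{\frac1m\bU^\top\bG^\top\bG\bU-\I}_F\le\delta$.
Both claims follow by writing $\B\bQ=\bU\bX$, where $\norm{\bX}_F=\norm{\B\bQ}_F$.

The matrix $R\,\bG\B$ has $md$ integer entries of $\cO(\log(n/\eps))$ bits each, and $m=\cO(d^2\delta^{-2}\log(n/\eps))$.
The hash functions defining $\bG$ and the factors $\lambda_\ell$ also fit in the stated space.
\end{proof}

\section{Noisy Adaptive Sampling}\label{sec:one}
Algorithm~\ref{alg:one} runs the greedy rule on $\hB$.
Its parameters are
\[\Gamma=2^{k+1}R,\qquad\eta=\frac{\gamma}{20K},\qquad\delta=\frac{\eta}{2K\Gamma}.\]

\begin{algorithm}[!htb]
\caption{One-pass adaptive sampler}\label{alg:one}
\begin{algorithmic}[1]
\Require A turnstile stream defining $\A$, and parameters $p,k,\eps$.
\Ensure Indices $i_1,\ldots,i_k$ and noisy projected rows $\br_1,\ldots,\br_k$.
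\State \textbf{Streaming Stage:} maintain the sketch $\bG\B$ of Lemma~\ref{lem:sketch} with accuracy $\delta$.
\State \textbf{Post-processing Stage:} set $\hP_0\gets\I$.
\For{$t=1$ to $k$}
\State Find a row $\ell$ of block $t$ maximizing $\norm{\hB_\ell\hP_{t-1}}_2$.
\State Output its index $i_t$ and the vector $\br_t=\hB_\ell\hP_{t-1}/\lambda_\ell$.
\State Let $\hP_t$ be the projection away from $\br_1,\ldots,\br_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

We first measure how sensitive a run $i_1,\ldots,i_k$ of exact adaptive sampling is to noise.
Rescale the sampled rows to
\[\ba_t=\frac{F_{t-1}}{\norm{\A_{i_t}\bP_{t-1}}_2}\,\A_{i_t}.\]
Let $\bM_t$ have rows $\ba_1,\ldots,\ba_t$, and let $\by_{t,1},\ldots,\by_{t,t}$ be the columns of $\bM_t^\dagger$.
These are the unique vectors in the span of $\ba_1^\top,\ldots,\ba_t^\top$ such that $\ba_i\by_{t,j}$ is $1$ for $i=j$ and $0$ for all other $i\le t$.
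Define the \emph{growth}
\[\Gamma_t=\sum_{j=1}^t\nu_t(\by_{t,j}),\qquad\text{where}\quad\nu_t(\by)=\max\big(\norm{\A\by}_p,\;F_t\norm{\by}_2\big).\]

\begin{lemma}\label{lem:growth}
Under adaptive sampling, $\Ex\,\Gamma_t\le2^t-1$.
Consequently, with probability at least $1-\gamma$, we have $\Gamma_t\le\Gamma$ for all $t\le k$.
\end{lemma}
\begin{proof}
Let $\bz=\bP_{t-1}\ba_t^\top/F_{t-1}^2$.
Then $\ba_t\bz=1$ and $\ba_j\bz=0$ for $j<t$, which gives Greville's update~\cite{Gre60}:
\[\by_{t,t}=\bz,\qquad\by_{t,j}=\by_{t-1,j}-(\ba_t\by_{t-1,j})\,\bz\quad(j<t).\]
We have $\norm{\bz}_2=1/F_{t-1}$ and $|\A_i\bz|\le\norm{\A_i\bP_{t-1}}_2/F_{t-1}$.
Since $F_t\le F_{t-1}$, it follows that $\nu_t(\bz)\le1$ and $\nu_t\le\nu_{t-1}$.
Therefore
\[\Gamma_t\le1+\Gamma_{t-1}+\sum_{j<t}|\ba_t\by_{t-1,j}|.\]
Condition on the first $t-1$ rounds.
For a fixed $\by$, the sampling probability cancels the rescaling, so $\Ex|\ba_t\by|^p\le\sum_i|\A_i\by|^p$.
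Hence $\Ex|\ba_t\by|\le\nu_{t-1}(\by)$.
Thus $\Ex\,\Gamma_t\le1+2\,\Ex\,\Gamma_{t-1}$, with $\Gamma_0=0$.
For the last claim, apply Markov's inequality to $\sum_t\Gamma_t$.
\end{proof}

The next lemma is deterministic.
It says that noise much smaller than $1/\Gamma_t$ has little effect on distances to the span.

\begin{lemma}\label{lem:perturb}
Suppose that $\Gamma_t\le\Gamma$, and that the row vectors $\bw_1,\ldots,\bw_t$ satisfy $\norm{\bw_j\bQ}_2\le\frac{\eta}{2\Gamma}\norm{\A\bQ}_{p,2}$ for all $\bQ$.
Let $\hP$ be the projection away from $\ba_1+\bw_1,\ldots,\ba_t+\bw_t$.
Then there is a matrix $\bE$ with $\norm{\A\bE}_{p,2}\le\eta F_t$ such that every row vector $\bb$ satisfies
\[\big|\norm{\bb\hP}_2-\norm{\bb\bP_t}_2\big|\le\eta\norm{\bb\bP_t}_2+\norm{\bb\bE}_2.\]
In particular, $\norm{\A\hP}_{p,2}=(1\pm2\eta)F_t$.
\end{lemma}
\begin{proof}
For $t=0$ take $\bE=0$.
Otherwise, write $\bM=\bM_t$, let $\bW$ have rows $\bw_j$, and put $\bH=\bW\bM^\dagger$.
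Since $|H_{ij}|\le\frac{\eta}{2\Gamma}\norm{\A\by_{t,j}}_p$, the absolute row sums of $\bH$ are at most $1/2$.
Thus $(\I+\bH)^{-1}$ exists and has absolute row sums at most $2$.
Every row of $\bC=(\I+\bH)^{-1}\bW\bP_t$ therefore has norm at most $\eta F_t/\Gamma$.
Let $\bE=\bM^\dagger\bC=\sum_j\by_{t,j}\bC_j$.
By the definition of $\Gamma_t$, the operator norm of $\bE$ is at most $\eta$, and $\norm{\A\bE}_{p,2}\le\eta F_t$.

From $\I=\bM^\dagger\bM+\bP_t$ and $\bM\bM^\dagger=\I$ we obtain
\[\bM+\bW=(\I+\bH)\bM+\bW\bP_t=(\I+\bH)\,\bM\,(\I+\bE).\]
So if $V$ is the row span of $\bM$, then the noisy span is $V(\I+\bE)$.
The map $\I+\bE$ changes all lengths by a factor $1\pm\eta$, so $\bb+\bb\bE$ is at distance $(1\pm\eta)\dist(\bb,V)$ from the noisy span.
Dropping the term $\bb\bE$ changes this distance by at most $\norm{\bb\bE}_2$.
For the last claim, take $\bb=\A_i$ and use the triangle inequality in $\ell_p$.
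\end{proof}

We can now compare the algorithm with the reference process.

\begin{theorem}\label{thm:one}
Algorithm~\ref{alg:one} makes one pass and uses $4^k\poly(d,1/\eps,\log n)$ bits.
The sequence $(i_1,\ldots,i_k)$ is within total variation distance $\eps$ of adaptive sampling.
Moreover, with probability at least $1-\eps$, for all $t\in[k]$,
\[\norm{\br_t-\A_{i_t}\hP_{t-1}}_2\le\eps\norm{\A_{i_t}\hP_{t-1}}_2\qquad\text{and}\qquad\norm{\A\hP_t}_{p,2}=(1\pm\eps)\norm{\A\bP_t}_{p,2}.\]
\end{theorem}
\begin{proof}
The events of Corollary~\ref{cor:couple} and Lemmas~\ref{lem:norm}, \ref{lem:sketch} and~\ref{lem:growth} all hold with probability at least $1-(6k+3)\gamma\ge1-\eps$.
Assume that they do.
Then
\begin{equation}\label{eq:noise}
\norm{(\hB_\ell-\B_\ell)\bQ}_2\le\frac{\eta}{2\Gamma}\norm{\A\bQ}_{p,2}\qquad\text{for all $\ell$ and $\bQ$.}
\end{equation}
We show by induction that the algorithm selects the clear winners $\ell_1,\ldots,\ell_k$ of the reference process.

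Suppose that it has selected $\ell_1,\ldots,\ell_t$, so that $\hP_t$ projects away from $\hB_{\ell_1},\ldots,\hB_{\ell_t}$.
The first requirement of a clear winner gives $\B_{\ell_j}=\mu_j\ba_j$ with $\mu_j\ge1$.
By \eqref{eq:noise}, Lemma~\ref{lem:perturb} applies with $\bw_j=(\hB_{\ell_j}-\B_{\ell_j})/\mu_j$.
It gives $\norm{\A\hP_t}_{p,2}=(1\pm2\eta)F_t$, which is the claimed bound on the residual.
For every $\ell$, we also get
\begin{align}
\big|\norm{\B_\ell\hP_t}_2-\norm{\B_\ell\bP_t}_2\big|&\le\eta\norm{\B\bP_t}_F+\norm{\B\bE}_F\le2K\eta F_t,\label{eq:span}\\
\norm{(\hB_\ell-\B_\ell)\hP_t}_2&\le\eta F_t,\label{eq:row}
\end{align}
using Lemma~\ref{lem:norm} in the first line and \eqref{eq:noise} in the second.
Thus each score $\norm{\hB_\ell\hP_t}_2$ is within $3K\eta F_t=\frac3{20}\gamma F_t$ of the true score $\norm{\B_\ell\bP_t}_2$.
If $t<k$, the true score of $\ell_{t+1}$ exceeds all others in its block by at least $\frac{\gamma}{1+\gamma}F_t\ge\frac12\gamma F_t>0$.
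Hence the algorithm selects $\ell_{t+1}$, which completes the induction.

For $\ell=\ell_{t+1}$, inequality \eqref{eq:span} gives $\norm{\B_\ell\hP_t}_2\ge F_t/2$.
Comparing with \eqref{eq:row} and dividing by $\lambda_\ell$ shows that $\br_{t+1}$ has relative error at most $2\eta\le\eps$.

Finally, $1/\delta=40K^2R\,\Gamma$, so the sketch takes $\Gamma^2\poly(d,1/\eps,\log n)$ bits.
Post-processing recomputes the rows of $\hB$ one at a time and compares squared distances in exact rational arithmetic, which fits in the same space.
\end{proof}

The factor $4^k$ enters only through $\Gamma^2$.
The same proof therefore gives $(\ast)$ on any class of inputs for which $\max_t\Gamma_t$ is bounded by a known $\poly(d,1/\eps,\log n)$ with probability at least $1-\gamma$.

\section{Adaptive Sampling in Two Passes and in the Row-Arrival Model}\label{sec:two}
Growth is harmless if the true rows are available.
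We show that a short list, which can be found before any sampling takes place, contains every possible clear winner.

\begin{theorem}\label{thm:two}
There is an algorithm using $\poly(d,k,1/\eps,\log n)$ bits that outputs indices $i_1,\ldots,i_k$ and rows $\A_{i_1},\ldots,\A_{i_k}$ within total variation distance $\eps$ of adaptive sampling.
It makes two passes over a turnstile stream, or one pass over a row-arrival stream.
\end{theorem}
\begin{proof}
Let $\tau_\ell=\max_{\B\bx\ne0}|\B_\ell\bx|/\norm{\B\bx}_2$, the square root of the leverage score of row $\ell$.
This is the norm of row $\ell$ of an orthonormal basis for the column space, so $\tau_\ell\le1$ and $\sum_\ell\tau_\ell^2\le d$.
On the event of Lemma~\ref{lem:norm}, a clear winner for any $\bP$ satisfies $\norm{\B_\ell\bP}_2\ge\norm{\B\bP}_F/K>0$, and hence $\tau_\ell\ge1/K$.
It suffices to store exactly a set of rows containing all those with $\tau_\ell\ge1/K$.
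Indeed, greedy selection among the stored rows of each block then reproduces the reference process whenever that process does not abort.

On a turnstile stream, use the first pass to compute the sketch of Lemma~\ref{lem:sketch} with $\delta=1/(10K)$.
It determines
\[\widehat\tau_\ell=\max_{\bG\B\bx\ne0}\frac{\sqrt m\,|\hB_\ell\bx|}{\norm{\bG\B\bx}_2}.\]
On the event of that lemma, $\frac{\tau_\ell-\delta}{1+\delta}\le\widehat\tau_\ell\le\frac{\tau_\ell+\delta}{1-\delta}$, so $|\widehat\tau_\ell-\tau_\ell|\le3\delta$.
List the rows with $\widehat\tau_\ell\ge7\delta$.
This list includes every row with $\tau_\ell\ge1/K$.
Its members have $\tau_\ell\ge4\delta$, so there are at most $7dK^2$ of them; the algorithm aborts if it finds more.
Store the listed rows during the second pass.

On a row-arrival stream, maintain $\B^\top\B$ for the rows seen so far, and keep the at most $dK^2$ rows whose current value of $\tau_\ell$ is at least $1/K$.
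Appending rows can only decrease $\tau_\ell$, a fact familiar from streaming sparsification~\cite{KL13}, so no needed row is lost.

In both cases the output disagrees with the coupled run of adaptive sampling with probability at most $(6k+2)\gamma\le\eps$.
\end{proof}

\section{Adaptive Sampling Lower Bound}\label{sec:lower}
In the \textsc{Index} problem, Alice holds $x_1,\ldots,x_N\in\{0,1\}$ and Bob holds $a\in[N]$.
After one message from Alice, Bob must output $x_a$.

\begin{theorem}[\cite{KNR99}]\label{thm:index}
Every randomized one-way protocol that solves \textsc{Index} with probability at least $2/3$ uses $\Omega(N)$ bits, even with shared randomness.
\end{theorem}

\subsection{The Hard Matrix}
Let $k$ be sufficiently large, and set
\[L=\lceil400\ln k\rceil,\qquad\rho=1+\frac1L,\qquad N=\Big\lfloor\frac{\rho^{k-L}}{2k}\Big\rfloor,\qquad s_j=L\,k^{4k-2j}\quad(1\le j\le k-1).\]
Then $N=2^{\Omega(k/\log k)}$ and $N\le2^k$.
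For a bit $x$, define the $k$ \emph{chain rows} in $\mathbb{R}^k$ by
\[
\begin{bmatrix}\bg_0\\ \bg_1\\ \bg_2\\ \vdots\\ \bg_{k-2}\\ \bg_{k-1}\end{bmatrix}
=
\left[\begin{array}{ccccc|c}
s_1&&&&&x\\
\rho s_1&s_2&&&&0\\
&\rho s_2&s_3&&&0\\
&&\ddots&\ddots&&\vdots\\
&&&\rho s_{k-2}&s_{k-1}&0\\
&&&&\rho s_{k-1}&0
\end{array}\right].
\]
That is, $\bg_0=s_1\be_1+x\be_k$, $\bg_j=\rho s_j\be_j+s_{j+1}\be_{j+1}$ for $1\le j\le k-2$, and $\bg_{k-1}=\rho s_{k-1}\be_{k-1}$.
All entries are integers between $0$ and $k^{4k}$.

Let $\A$ consist of the chain rows, between $1$ and $N$ copies of $\be_k$, and any number of zero rows.
It has rank $k$ for both values of $x$.
If $x=0$, the $k$ chain rows are linearly dependent, so adaptive sampling never selects all of them.
We show that for $x=1$ it almost always does.

Say that round $j$ \emph{has hole} $h\in\{0,\ldots,j-1\}$ if the rows selected before this round are exactly $\{\bg_0,\ldots,\bg_{j-1}\}\setminus\{\bg_h\}$.
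The \emph{age} of the hole is $j-h$.
Round $1$ has hole $0$, of age $1$.

\begin{lemma}\label{lem:hole}
With probability at least $1-31/k$, round $k$ has a hole $h\ge k-L$.
\end{lemma}
\begin{proof}
Suppose that round $j\le k-1$ has a hole $h$ of age at most $L$, and let $V$ be the span of the rows selected so far.
The vector
\[\bz=\sum_{i=h+1}^{j}\frac{(-\rho)^{i-j}}{s_i}\,\be_i\]
is orthogonal to $V$.
Indeed, for $i<h$ the supports of $\bg_i$ and $\bz$ are disjoint, and for $h<i<j$ we have $\langle\bg_i,\bz\rangle=\rho(-\rho)^{i-j}+(-\rho)^{i+1-j}=0$.
Also $\norm{\bz}_2\le\sum_{i\le j}1/s_i\le2/s_j$ and $|\langle\bg_h,\bz\rangle|=\rho^{h+1-j}\ge\rho^{-L}\ge1/3$.
Hence
\[\dist(\bg_h,V)\ge s_j/6.\]
On the other hand, $\norm{\bg_j}_2\le2s_j$, and the norms of all unselected rows other than $\bg_h$ and $\bg_j$ sum to at most $\sum_{i>j}2s_i+N\le5s_j/k^2\le s_j/6$.
For nonnegative numbers, a sum of $p$-th powers is at most the $p$-th power of the sum.
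So round $j$ selects
\begin{itemize}
\item a row other than $\bg_h$ and $\bg_j$ with probability at most $(30/k^2)^p\le30/k^2$, and
\item the row $\bg_h$ with probability at least $1/(1+13^p)\ge1/200$.
\end{itemize}
If it selects $\bg_h$, then round $j+1$ has hole $j$, and the age returns to $1$.
If it selects $\bg_j$, then the hole stays at $h$, and the age increases by one.

Follow the first $k-1$ rounds, stopping if some other row is selected or the age exceeds $L$.
The first cause has total probability at most $30/k$.
The second requires $L$ consecutive rounds, each with age at most $L$, that all fail to select the hole.
By a union bound over the first of these rounds, it has probability at most $k(1-\frac1{200})^L\le1/k$.
\end{proof}

Each link of the chain multiplies the influence of the bit $x$ by $\rho$.
A hole near the end therefore outweighs all the copies of $\be_k$.

\begin{lemma}\label{lem:last}
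If $x=1$, then adaptive sampling selects exactly the chain rows with probability at least $1-32/k$.
\end{lemma}
\begin{proof}
Suppose that round $k$ has a hole $h\ge k-L\ge1$, and let $V$ be the span of the other chain rows.
Put
\[\bz=\be_k-\sum_{i=1}^h\frac{(-\rho)^{i-1}}{s_i}\,\be_i.\]
Then $\langle\bg_0,\bz\rangle=x-1=0$.
For $1\le i<h$ the two terms of $\langle\bg_i,\bz\rangle$ cancel, and for $i>h$ the supports are disjoint.
Thus $\bz$ is orthogonal to $V$.
Moreover $|\langle\bg_h,\bz\rangle|=\rho^h$ and $\norm{\bz}_2\le1+k2^k/s_{k-1}\le2$, so
\[\dist(\bg_h,V)\ge\rho^{k-L}/2\ge kN.\]
The only competitors are at most $N$ copies of $\be_k$, each at distance at most $1$ from $V$.
Round $k$ therefore selects $\bg_h$ with probability at least $1-1/k$.
Combine this with Lemma~\ref{lem:hole}.
\end{proof}

\subsection{Turnstile Streams}
It remains to hide the bit $x$ among $N$ others.

\begin{theorem}\label{thm:lower}
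Let $p\in\{1,2\}$, let $k$ be sufficiently large, and let $d\ge k$ and $n\ge k^{4k}$.
Suppose that a one-pass turnstile algorithm for $n\times d$ matrices outputs a set of indices within total variation distance $1/4$ of the set chosen by $k$ rounds of adaptive sampling.
Then it uses $2^{\Omega(k/\log k)}$ bits.
This holds even for streams of at most $n$ updates, each a positive integer at most $n$, in which no entry is updated twice.
\end{theorem}
\begin{proof}
We solve \textsc{Index} on $N$ bits.
For each $i\in[N]$ with $x_i=1$, Alice adds $1$ to entry $(i,k)$.
She sends the memory of the algorithm to Bob.
He adds $s_1$ to entry $(a,1)$, writes $\bg_1,\ldots,\bg_{k-1}$ in rows $N+1,\ldots,N+k-1$, and writes $\be_k$ in row $N+k$.
There are at most $N+2k\le n$ updates.

Row $a$ is now $\bg_0$ with $x=x_a$.
Outside the chain, between $1$ and $N$ rows equal $\be_k$, and the rest are zero.
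Apart from zero columns, this is the matrix analyzed above.
Bob answers $1$ exactly when the algorithm outputs the set $\{a,N+1,\ldots,N+k-1\}$.

Under adaptive sampling, this set has probability $0$ if $x_a=0$.
By Lemma~\ref{lem:last}, it has probability at least $1-32/k$ if $x_a=1$.
So Bob is correct with probability at least $3/4-32/k\ge2/3$.
By Theorem~\ref{thm:index}, the memory has $\Omega(N)=2^{\Omega(k/\log k)}$ bits.
\end{proof}

For $d=k$, $n=k^{4k}$ and $\eps=1/4$, every bound of the form $\poly(d,k,1/\eps,\log n)$ is polynomial in $k$.
Hence $(\ast)$ is false for both $p=1$ and $p=2$.

\begin{thebibliography}{DDHKM09}
\bibitem[AKO11]{AKO11} A.~Andoni, R.~Krauthgamer and K.~Onak. Streaming algorithms via precision sampling. In \emph{FOCS}, 2011. arXiv:1011.1263.

\bibitem[CETW22]{CETW22} Y.~Chen, E.~N. Epperly, J.~A. Tropp and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

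\bibitem[CW09]{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem[DDHKM09]{DDHKM09} A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar and M.~W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM Journal on Computing}, 38(5), 2009.

\bibitem[DP21]{DP21} A.~Deshpande and R.~Pratap. On subspace approximation and subset selection in fewer passes by MCMC sampling. arXiv:2103.11107, 2021.

\bibitem[DP22]{DP22} A.~Deshpande and R.~Pratap. One-pass additive-error subset selection for $\ell_p$ subspace approximation. In \emph{ICALP}, 2022. arXiv:2204.12073.

\bibitem[DRVW06]{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem[DV06]{DV06} A.~Deshpande and S.~Vempala. Adaptive sampling and fast low-rank matrix approximation. In \emph{APPROX-RANDOM}, 2006.

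\bibitem[DV07]{DV07} A.~Deshpande and K.~Varadarajan. Sampling-based dimension reduction for subspace approximation. In \emph{STOC}, 2007.

\bibitem[Gre60]{Gre60} T.~N.~E. Greville. Some applications of the pseudoinverse of a matrix. \emph{SIAM Review}, 2(1), 1960.

\bibitem[GW26]{GW26} M.~A. Gilles and H.~Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344, 2026.

\bibitem[JST11]{JST11} H.~Jowhari, M.~Sa\u{g}lam and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In \emph{PODS}, 2011.

\bibitem[JW18]{JW18} R.~Jayaram and D.~P. Woodruff. Perfect $L_p$ sampling in a data stream. In \emph{FOCS}, 2018.

\bibitem[KL13]{KL13} J.~A. Kelner and A.~Levin. Spectral sparsification in the semi-streaming setting. \emph{Theory of Computing Systems}, 53(2), 2013.

\bibitem[KNR99]{KNR99} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8(1), 1999.

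\bibitem[LT77]{LT77} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces I}. Springer, 1977.

\bibitem[MO24]{MO24} A.~Munteanu and S.~Omlor. Turnstile $\ell_p$ leverage score sampling with applications. arXiv:2406.00339, 2024.

\bibitem[MRWZ20]{MRWZ20} S.~Mahabadi, I.~Razenshteyn, D.~P. Woodruff and S.~Zhou. Non-adaptive adaptive sampling on turnstile streams. In \emph{STOC}, 2020. Statement numbers refer to arXiv:2004.10969.

\bibitem[SU26]{SU26} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
\end{thebibliography}
\end{document}
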